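# Half-Integers or All Rationals: Critical Exponents of Regularized Linear Networks Beyond Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear networks with squared error undergo a cascade of phase transitions as the $L_2$ regularization strength is varied. For aligned data covariances, one hidden layer gives continuous transitions with order-parameter exponent $1/2$, and more hidden layers give jumps. We determine which exponents can occur for arbitrary data, assuming an invertible input covariance and no architectural bottleneck. For one hidden layer they are exactly the positive multiples of $1/2$. In this case the weights never relax to a global minimum more slowly than $t^{-1/2}$ under gradient flow. At every larger depth, suitably tuned data produce continuous transitions at fixed rank, and the possible exponents are exactly the positive rationals. For these depths we also determine the worst critical slowing down. At fixed depth, with $r$ outputs and at most $r$ distinct input variances, the distance to the optimal input-output maps decays in the worst case as $t^{-z}$ with $z=2^{-\Theta(r^2)}$.

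## I. Introduction

Critical exponents are the part of a solvable model that one most hopes to carry over to unsolvable ones. For linear neural networks, Ladewig, Ersoy and Wiesner [1] solved such a model, with the regularization strength $\beta$ acting as an external field. When the input covariance and the input-output covariance are *aligned* (simultaneously diagonalizable), their loss splits into one Landau potential per singular value. With one hidden layer, each order parameter sets in as $(\beta^*-\beta)^{1/2}$ and relaxes as $t^{-1/2}$ at criticality. With more hidden layers, the transitions are of first order. For non-aligned data, Ref. [1] treats limiting cases and gives perturbative and numerical evidence for a similar picture.

For a single output, the onset of learning was analyzed in [2,3], and a Landau classification of it appears in [4]. For whitened inputs, Ref. [5] characterizes all critical points and obtains exponentially fast convergence outside exceptional regularization strengths. In other settings, very flat minima are known. Repeated squaring gives polynomials whose order of vanishing is exponential in the number of variables [6]. Factorized semidefinite programs with designed linear constraints have growth exponents exponential in the matrix size [7]. A regression problem offers much less freedom, since only two covariance matrices can be chosen.

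We address two questions that, to our knowledge, have not been answered:

- **(S) statics:** Which order-parameter exponents are possible without alignment?
- **(D) dynamics:** How slow can the relaxation to a global minimum become?

**Summary of the Key Findings**

- **(S)** For one hidden layer, the set of possible exponents is $\{\frac12,1,\frac32,\dots\}$ (Theorem 1). For each larger depth it is the set of positive rationals, and three outputs suffice to realize any of them (Theorem 2).
- **(D)** For one hidden layer, the $t^{-1/2}$ law of [1] is the worst case over all data (Theorem 1). For each larger depth, with $r$ outputs and at most $r$ distinct input variances, the worst relaxation exponent is $2^{-\Theta(r^2)}$ (Theorem 3). The examples use at most $r^2$ inputs.

The examples are tuned multicritical points. They show what can hold for *all* data, and they make no statement about typical data.

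### A. Model Setup & Data

We consider $n\ge2$ layers, $r=d_{\rm out}$ outputs, and hidden widths at least $d_{\rm in},d_{\rm out}$. The weights $\theta=(W^{(1)},\dots,W^{(n)})$ define the macrostate $W=W^{(n)}\cdots W^{(1)}$. Up to a constant, the loss is

$$\mathcal L(\theta)=\mathcal E(W)+\beta\sum_i\|W^{(i)}\|^2,\qquad \mathcal E(W)=\operatorname{tr}[W\Sigma_{xx}W^T]-2\operatorname{tr}[\Sigma_{xy}W].$$

Throughout, $\beta>0$, $\Sigma_{xx}\succ0$, and matrix norms are Frobenius norms. Every such pair $(\Sigma_{xx},\Sigma_{yx})$ comes from a Gaussian distribution. Training means gradient flow, $\dot\theta=-\nabla\mathcal L$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the data and the trajectory.

As in [1], the **order parameters** $\sigma_1\ge\dots\ge\sigma_r\ge0$ are the eigenvalues of $(WW^T)^{1/2n}$. A factorization of $W$ with least norm is $0$-balanced, meaning $W^{(i+1)T}W^{(i+1)}=W^{(i)}W^{(i)T}$ [8]. Minimizing over factorizations therefore gives

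$$\mathcal L(W)=\mathcal E(W)+n\beta\sum_j\sigma_j^2 .\tag{1}$$

Let $\mathcal M(\beta)$ be the set of global minimizers of (1).

### B. Critical Exponents

Suppose that $\mathcal M(\beta^*)$ is a single point. By compactness, all minimizers converge to it as $\beta\to\beta^*$, so nothing jumps. Let $\gamma_j$ be the supremum of all $\gamma$ for which some polynomial $P$ satisfies

$$\sigma_j=P(\beta)+O(|\beta-\beta^*|^\gamma)$$

on both sides of $\beta^*$, uniformly over $\mathcal M(\beta)$. If $\gamma_j$ is finite, we call it the **critical exponent** of $\sigma_j$ at a continuous transition. In particular, with $(x)_+=\max(x,0)$,

$$\sigma_j=\text{analytic}+c\,(\beta^*-\beta)_+^\gamma+o(|\beta-\beta^*|^\gamma),\quad c\ne0\qquad\Longrightarrow\qquad\gamma_j=\gamma .\tag{2}$$

The definition also counts a mere crossing of two singular values. This only strengthens our restrictions, and in our examples the macrostate itself is non-analytic.

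A bounded semialgebraic function of one variable has a convergent Puiseux series on each side of any point [9]. This applies to the largest and smallest values of $\sigma_j$ on $\mathcal M(\beta)$, giving four series. Then $\gamma_j$ is the first order at which two of them differ or a fractional power appears. Hence **every critical exponent is a positive rational**.

### C. Outline

Section II gives an effective description valid for all data. Section III treats one hidden layer and Sec. IV treats deeper networks. The longer proofs are in the appendices.

## II. Effective Description without Alignment

Rotate the inputs so that $\Sigma_{xx}=\operatorname{diag}(\kappa_a)$, and let $c_a$ and $w_a$ be the columns of $\Sigma_{yx}$ and $W$. Put

$$\nu=n-1,\qquad h=\nu\beta^{n/\nu},\qquad \psi_\kappa(x)=\frac{x^\nu}{1+\kappa x^\nu}.$$

For an $r\times r$ matrix $X=\sum_ix_iu_iu_i^T\succeq0$ with orthonormal $u_i$, define

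$$F(X)=h\operatorname{tr}X-\sum_ac_a^T\psi_{\kappa_a}(X)\,c_a .\tag{3}$$

Let $\hat W(X)$ have columns $\psi_{\kappa_a}(X)c_a$, and let $X(W)=\beta^{-1/\nu}(WW^T)^{1/n}$. The eigenvalues of $X(W)$ are $\beta^{-1/\nu}\sigma_j^2$. The next lemma is a version of the variational formula used in spectral regularization [10].

**Lemma 1.** *For all $W$ and all $X\succeq0$,*

$$\mathcal L(\hat W(X))\le F(X),\qquad \mathcal L(W)\ge F(X(W))+\kappa_{\min}\|W-\hat W(X(W))\|^2 .\tag{4}$$

*The two maps are inverse bijections between the minimizers of $\mathcal L$ and those of $F$.*

**Proof.** When the range of $X$ contains that of $W$, set
$$\mathcal G(W,X)=\mathcal E(W)+\operatorname{tr}[W^TX^{-\nu}W]+h\operatorname{tr}X,$$
with the inverse taken on the range. The AM–GM inequality and then Jensen's inequality give

$$\sum_i\big(\|W^Tu_i\|^2x_i^{-\nu}+hx_i\big)\ \ge\ n\beta\sum_i\|W^Tu_i\|^{2/n}\ \ge\ n\beta\operatorname{tr}(WW^T)^{1/n}.$$

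Equality holds exactly for $X=X(W)$, so $\min_X\mathcal G=\mathcal L(W)$. For fixed $X$, the function $\mathcal G$ is quadratic in $W$, with quadratic part at least $\kappa_{\min}\|W\|^2$. Its minimizer is $\hat W(X)$ and its minimum is $F(X)$. All claims follow. ∎

## III. Quantized Exponents: 1 hidden Layer Networks

**Theorem 1.** *Let $n=2$.*

*(a) For all data, the minimizer $W(\beta)$ is unique. On each side of any $\beta^*>0$ it is locally a convergent power series in $\beta-\beta^*$. Every critical exponent is a multiple of $1/2$.*

*(b) For every integer $k\ge1$ there are data with $d_{\rm out}\le k+2$ and $d_{\rm in}\le k+4$ whose smallest order parameter vanishes just above some $\beta^*$ and is asymptotic to $c\,(\beta^*-\beta)^{k/2}$ below it, with $c>0$.*

*(c) For all data and all $\beta$, any gradient flow trajectory converging to a global minimum satisfies $\|\theta(t)-\theta(\infty)\|=O(t^{-1/2})$ and $\|W(t)-W(\infty)\|=O(t^{-1})$.*

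The rates in (c) are attained by the exact solution in [1]. We prove (c) in App. A.

### A. Absence of Fractional Powers

**Overview:** Rellich's theorem excludes fractional powers in a symmetric eigenvalue problem. A contraction argument transfers this property to the minimizer.

**Details:** For $n=2$ the penalty in (1) is $2\beta$ times the nuclear norm, so (1) is strongly convex. Put $\rho=1/\kappa_{\max}$. The minimizer is the fixed point of

$$\Phi_\beta(W)=S_{\rho\beta}\big(W-\rho(W\Sigma_{xx}-\Sigma_{yx})\big),$$

where $S_\lambda$ replaces each singular value $s$ by $(s-\lambda)_+$. As the proximal map of the nuclear norm [11], $S_\lambda$ is nonexpansive. So $\Phi_\beta$ is a contraction with constant $q=1-\kappa_{\min}/\kappa_{\max}$, and every matrix $P$ satisfies

$$(1-q)\|P-W(\beta)\|\le\|P-\Phi_\beta(P)\|\le(1+q)\|P-W(\beta)\| .\tag{5}$$

Fix one side of $\beta^*$ and put $\tau=|\beta-\beta^*|$. Suppose that the Puiseux series of $W$ has a first non-integer exponent $\alpha$. Let $P(\tau)$ be the polynomial formed by the earlier terms. Then (5) gives $\|P-\Phi_\beta(P)\|\asymp\tau^\alpha$.

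Rellich's theorem states that a real symmetric matrix depending analytically on one real parameter has analytic eigenvalues and analytic orthonormal eigenvectors [12]. Apply it to

$$\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad Y=P-\rho(P\Sigma_{xx}-\Sigma_{yx}).$$

Thresholding $Y$ applies $x\mapsto\operatorname{sgn}(x)(|x|-\rho\beta)_+$ to the eigenvalues of this matrix. For small $\tau\ge0$, each eigenvalue stays in one linear piece of that function. Thus $P-\Phi_\beta(P)$ is a power series in $\tau$. It either vanishes identically or has integer order, a contradiction.

So $W$ is a power series on each side. By Rellich's theorem again, so are its singular values $\sigma_j^2$. Their square roots contain only powers of $\tau^{1/2}$, which proves (a). ∎

### B. Realizing Every Half-Integer

**Overview:** An input with very large variance hardly changes what has already been learned. It still shifts the threshold for the next feature, by an amount that we can prescribe.

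**Details:** Here $h=\beta^2$, and $F$ is convex because $\psi_\kappa(X)=\kappa^{-1}(I-(I+\kappa X)^{-1})$. Our data will include unit-variance inputs whose columns span $\mathbb R^r$. The Hessian of $F$ is then positive definite on $X\succeq0$.

Let $X_0\succeq0$ be a critical point of $F$ on the hypersurface of matrices of rank $r-1$, with unit kernel vector $v$. The normal to this hypersurface is $vv^T$, so

$$\nabla F(X_0)=g\,vv^T,\qquad g=\beta^2-\sum_a(c_a\cdot v)^2 .\tag{6}$$

If $g\ge0$, then $X_0$ is the minimizer. If $g$ is negative and small, there is an unconstrained critical point $X_0-gH^{-1}[vv^T]+O(g^2)$, where $H$ is the Hessian. Its smallest eigenvalue is $|g|\langle vv^T,H^{-1}[vv^T]\rangle+O(g^2)>0$, so it is the minimizer. It therefore suffices to construct an analytic branch $X_0(\beta)$ with

$$g(\beta)=-(\beta^*-\beta)^k+O(|\beta-\beta^*|^{k+1}).\tag{7}$$

*Step 1: a rotating kernel.* Let $r=k+1$. Take $r$ inputs with variance $1$ and columns $\eta_ie_i$, where $\eta_1>\dots>\eta_{r-1}>\beta^*>\eta_r>0$. Near $\beta^*$ the minimizer is diagonal, with $x_i=\eta_i/\beta-1$ for $i<r$ and $v=e_r$. By strong convexity it is a nondegenerate critical point on the hypersurface.

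Add an input with variance $2$ and column $\sqrt\epsilon\,(1,\dots,1)^T$. A small rotation by $\varphi$ in the $(i,r)$ plane now changes $F$, to leading order, by

$$\varphi^2\psi_1(x_i)(\eta_i^2-\eta_r^2)-2\epsilon\varphi\,\psi_2(x_i).$$

By sign symmetry, the unperturbed Hessian does not couple this rotation to other coordinates. Hence

$$v(\beta)=e_r-\epsilon\sum_{i<r}\frac{\eta_i}{(\eta_i^2-\eta_r^2)(2\eta_i-\beta)}\,e_i+O(\epsilon^2).$$

A nontrivial combination of $1$ and the functions $(2\eta_i-\beta)^{-1}$ has a numerator of degree at most $k$, so it cannot vanish to order $k+1$. We can therefore fix $\epsilon>0$ so small that $v,v',\dots,v^{(k)}$ are linearly independent at $\beta^*$. We also require that the function (6) for these data, called $g_0$, is positive at $\beta^*$.

*Step 2: a large-variance input.* Add one more input, with variance $1/\delta$ and column $c$. It contributes $-\delta\,c^TX(\delta I+X)^{-1}c$ to $F$. On the rank-$(r-1)$ hypersurface this term is analytic at $\delta=0$ and vanishes there. The critical point, its kernel vector and $g$ thus depend analytically on $(\beta,c,\delta)$ near $\delta=0$, with

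$$g|_{\delta=0}=g_0(\beta)-(c\cdot v(\beta))^2 .$$

By Step 1, the map from $c$ to the degree-$k$ Taylor polynomial of $c\cdot v$ is a linear isomorphism. Choose $c$ so that this polynomial matches that of $\sqrt{g_0+(\beta^*-\beta)^k}$. Then (7) holds at $\delta=0$.

Squaring is locally invertible on truncated power series with nonzero constant term. So the $k+1$ conditions in (7) have an invertible Jacobian with respect to $c$. The implicit function theorem solves them for some $\delta>0$.

For odd $k$ this proves (b). For even $k$ we obtain $\sigma_r\sim c|\beta-\beta^*|^{k/2}$ on both sides. In that case append a decoupled input-output pair with variance $1$ and covariance $\beta^*$. Its order parameter is $(\beta^*-\beta)_+^{1/2}$, and the smallest order parameter of the enlarged system behaves as claimed. ∎

## IV. Arbitrary Exponents: Deeper Networks

One part of the first-order picture holds for all data. Let $n\ge3$, and let $\eta_1$ be the largest singular value of $\Sigma_{yx}$. Setting an eigenvalue $x>0$ of a minimizer to zero cannot lower $F$, so $hx\le\eta_1^2x^\nu$. Since $\nu>1$, nonzero order parameters stay away from zero. **A change of rank is therefore always a jump**, and continuous transitions must occur at fixed rank.

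### A. Designing the Loss Landscape

For $\nu>1$ the penalty in (3) is a positive mixture of the functions $\psi_\kappa$:

$$x=\frac{\sin(\pi/\nu)}{\pi}\int_0^\infty\psi_\kappa(x)\,\kappa^{-1/\nu}\,d\kappa .\tag{8}$$

Data that discretize (8) cancel the penalty at $h=1$ to high order at chosen points. A small change of the data then determines the landscape near those points. No such mixture exists for one hidden layer, where every $\psi_\kappa$ is strictly concave.

**Lemma 2.** *Let $n\ge3$ and $\ell\ge1$, and let $\bar x_1,\dots,\bar x_P>0$ be distinct. Let $N_a(s)$ be symmetric $r\times r$ matrices that are analytic and positive semidefinite near $s=0$. Then there are $\epsilon>0$, a matrix function $K$, and data with $2\ell P$ input variances, each of multiplicity $r$, such that*

$$F(X)=\sum_iu_i^TK(x_i)u_i+(h-1)\operatorname{tr}X-\epsilon r\tag{9}$$

*and:*

1. *$K(x)\succ0$ for every $x\ge0$ other than the $\bar x_a$;*
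2. *$K(\bar x_a+s)=\epsilon N_a(s)+s^{2\ell}R_a(s)$, with $R_a$ analytic and positive definite near $0$;*
3. *the $r$ columns of $\Sigma_{yx}$ belonging to each variance are linearly independent.*

The proof is in App. B. From now on, $\beta^*$ is the value with $h=1$.

**Example:** For $r=P=1$, $N_1=0$ and $\ell\ge2$, the potential is $s^{2\ell}R_1(s)+(h-1)s$, up to terms independent of $s$. A deep network with one output then has a continuous transition with exponent $1/(2\ell-1)$.

### B. Continuous Transitions at Fixed Rank

**Theorem 2.** *For each $n\ge3$, the possible critical exponents are exactly the positive rationals. Each is realized with three outputs, by global minimizers that have full rank on both sides of the transition.*

**Overview:** Two order parameters move in opposite directions, so the field couples to their common soft mode $s$ only quadratically. This gives the potential $s^{2m}-\tau s^2$, with $\tau\propto\beta^*-\beta$. A third order parameter follows $s^{2p}$ and acquires the exponent $p/(m-1)$. The proof is in App. C.

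### C. Dynamical Aspects & Worst-Case Slowing Down

**Theorem 3.** *Let $n\ge3$.*

*(a) Let $r\ge12$ and $k=\lfloor r/12\rfloor$. There are data with $r$ outputs, at most $r$ distinct input variances and $d_{\rm in}\le r^2$, together with an isolated point $W^*\in\mathcal M(\beta^*)$, with the following property. For almost every $W(0)$ near $W^*$, gradient flow from $0$-balanced weights satisfies*

$$\|W(t)-W^*\|\asymp t^{-z},\qquad z=\frac1{2^{k^2+1}-2}.$$

*(b) For all data with $r$ outputs and $J$ distinct input variances, and all $\beta$, every trajectory converging to a global minimum satisfies*

$$\operatorname{dist}(W(t),\mathcal M(\beta))=O(t^{-z_0}),\qquad z_0=(12n)^{-r(r+J+1)} .$$

*For fixed $n$ and $J\le r$, the worst relaxation exponent is therefore $2^{-\Theta(r^2)}$.*

**Overview:** Lemma 2 lets us confine each singular vector to a prescribed subspace. The singular vectors must also be mutually orthogonal, which imposes on the order of $r^2$ bilinear equations. We arrange these equations into one chain of $k^2$ successive squarings. The proof is in App. D.

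## V. Discussion

### A. Connection to the Aligned Case

Three findings of [1] hold without alignment. The minimizer is continuous for one hidden layer, its relaxation is no slower than in the aligned model, and rank changes are jumps at larger depth.

The value $1/2$ and the absence of continuous transitions in deep networks do not extend to all data. Since every exponent allowed by our restrictions is realized, the sets in Theorems 1 and 2 cannot be reduced without assumptions on the data.

### B. Scope of the Constructions

We do not control the condition numbers of the examples. In Theorem 2 the input dimension depends on the desired exponent. In Theorem 3(a), other global minima may coexist with $W^*$. The bounds of Theorem 3 match as functions of the number of outputs. As functions of $d=\max(d_{\rm in},d_{\rm out})$, they only place the worst exponent between $2^{-O(d^2)}$ and $2^{-\Omega(d)}$.

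## VI. Summary & Outlook

Without alignment, depth determines which critical exponents are available. One hidden layer restricts them to multiples of $1/2$ and keeps the $t^{-1/2}$ bound on relaxation. A second hidden layer allows the data to cancel the regularizer to any finite order. Every positive rational exponent then occurs, and the relaxation exponent can be as small as $2^{-\Theta(r^2)}$.

It remains open how the available exponents depend on the condition number of $\Sigma_{xx}$, and how slow the relaxation can be when $d_{\rm in}=d_{\rm out}$.

## Appendix A: Relaxation for 1 hidden Layer

We prove Theorem 1(c). Related gradient inequalities for overparametrized factorizations appear in [13].

Stack $W^{(1)T}$ above $W^{(2)}$ to form $Q$, and let $M=QQ^T$. The lower left block of $M$ is $W$, and the loss is the convex quadratic $\phi(M)=\mathcal E(W)+\beta\operatorname{tr}M$. The trace of any positive semidefinite $M$ is at least twice the nuclear norm of this block. So the limit $M^*$ of the trajectory minimizes $\phi$ over the whole semidefinite cone. With $N=W^*\Sigma_{xx}-\Sigma_{yx}$, this gives

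$$Z:=\nabla\phi(M^*)=\begin{pmatrix}\beta I&N^T\\N&\beta I\end{pmatrix}\succeq0,\qquad ZM^*=0 .$$

**Growth:** The excess loss is

$$\Delta=\langle Z,M\rangle+\operatorname{tr}[(W-W^*)\Sigma_{xx}(W-W^*)^T].$$

Hence $W-W^*$, $ZQ$ and $Z(M-M^*)=ZQQ^T$ are all $O(\Delta^{1/2})$. The diagonal blocks of $Z(M-M^*)$ equal $\beta$ times those of $M-M^*$, up to $O(\|W-W^*\|)$. Therefore $\|M-M^*\|\lesssim\Delta^{1/2}$.

**Gradient:** Rotate the hidden layer so that $Q=(Q_1,Q_2)$, where $Q_1Q_1^T$ is the best approximation of $M$ with the rank of $M^*$. Weyl's inequality gives $\|Q_2\|^2\lesssim\Delta^{1/2}$. The map $Q_1\mapsto Q_1Q_1^T$ is a submersion onto the manifold of that rank. So $M^*=(Q_1-E)(Q_1-E)^T$ for some $E$ with $\|E\|\lesssim\Delta^{1/2}$, and

$$M-M^*=Q_1E^T+EQ_1^T-EE^T+Q_2Q_2^T.$$

Put $G=\nabla\phi(M)$, so that $\nabla\mathcal L=2GQ$. Convexity and $Z\succeq0$ give

$$\Delta\le\langle G,M-M^*\rangle\le\|\nabla\mathcal L\|(\|E\|+\|Q_2\|)+\|G-Z\|\,\|E\|^2\lesssim\|\nabla\mathcal L\|\Delta^{1/4}+\Delta^{3/2}.$$

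For small $\Delta$ we conclude that $\|\nabla\mathcal L\|\gtrsim\Delta^{3/4}$. Then $-\dot\Delta\gtrsim\Delta^{3/2}$, so $\Delta=O(t^{-2})$ and $W-W^*=O(t^{-1})$. Also $\|\dot\theta\|\lesssim-\frac d{dt}\Delta^{1/4}$, so the remaining path length is $O(t^{-1/2})$. ∎

## Appendix B: Construction of the Data

We prove Lemma 2. The first step is the classical multipoint Padé approximation of a Stieltjes function [14].

**Cancelling the penalty:** Put $\lambda=x^{-\nu}$, so that $\psi_\kappa=1/(\kappa+\lambda)$. Equation (8) is then the standard Beta integral $x=\int d\mu(\kappa)/(\kappa+\lambda)$, with $d\mu\propto\kappa^{-1/\nu}d\kappa$. Let $L=\ell P$ and

$$\omega(\kappa)=\prod_a(\kappa+\bar x_a^{-\nu})^{2\ell}.$$

Let $\mu'$ be the restriction of $\mu/\omega$ to either $(0,1)$ or $(1,\infty)$. Its moments up to order $2L-1$ are finite. It therefore has an $L$-point Gauss rule, with positive weights and nodes inside the interval, exact up to degree $2L-1$.

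Let $\Pi$ be the monic polynomial vanishing at the nodes. The function $(1-\Pi(\kappa)^2/\Pi(-\lambda)^2)/(\kappa+\lambda)$ is a polynomial of degree $2L-1$ in $\kappa$ that agrees with $1/(\kappa+\lambda)$ at the nodes. The quadrature error for $1/(\kappa+\lambda)$ is thus

$$\int\frac{\Pi(\kappa)^2}{\Pi(-\lambda)^2(\kappa+\lambda)}\,d\mu'(\kappa)>0 .$$

Since $(\omega(\kappa)-\omega(-\lambda))/(\kappa+\lambda)$ also has degree $2L-1$, the error for $\omega(\kappa)/(\kappa+\lambda)$ is $\omega(-\lambda)$ times this quantity.

Adding the rules for the two intervals gives $2L$ distinct nodes $\kappa_j>0$ and weights $w_j>0$ such that

$$e(x)=x-\sum_jw_j\psi_{\kappa_j}(x)\ge0 .$$

This function vanishes only at $0$ and at the $\bar x_a$, where its order is exactly $2\ell$. It tends to infinity as $x\to\infty$.

**Prescribing the landscape:** The $\psi_{\kappa_j}$ span the functions $p(\lambda)/\prod_j(\kappa_j+\lambda)$ with $\deg p<2L$. Entrywise Hermite interpolation therefore gives symmetric matrices $B_j$ such that

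$$N(x)=I-\sum_jB_j\psi_{\kappa_j}(x)$$

satisfies $N(\bar x_a+s)=N_a(s)+O(s^{2\ell})$. The function $N$ is bounded, and $N(0)=I$.

For small $\epsilon>0$, every $A_j=w_jI+\epsilon B_j$ is positive definite. Choose

$$\Sigma_{xx}=\bigoplus_j\kappa_jI_r,\qquad\Sigma_{yx}=(A_1^{1/2},\dots,A_{2L}^{1/2}).$$

Property 3 holds, and (9) holds with $K=eI+\epsilon N$. On fixed small neighborhoods of the $\bar x_a$, we have $K-\epsilon N_a\succeq\frac12eI$ once $\epsilon$ is small. This gives property 2, and property 1 on those neighborhoods. Near $0$ we have $N\succ0$. Everywhere else $e$ is bounded away from zero, so property 1 holds after decreasing $\epsilon$ again. ∎

## Appendix C: Every Rational Exponent

Rationality was shown in Sec. I B. To complete Theorem 2, write the desired exponent as $\gamma=p/(m-1)$ with integers $p$ and $m\ge3$. After multiplying numerator and denominator by a common factor, one of two cases holds:

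- **Case I** ($\gamma\le1$): $2\le p\le m-1$. Put $b=2p$.
- **Case II** ($\gamma>1$): $p>m$. Put $b=p$.

### 1. The Data

Let $O_{ij}(\varphi)=\exp(\varphi E_{ij})$ be the rotation in the $(i,j)$ plane of $\mathbb R^3$. Put $\Gamma(s)=O_{23}(s^b)O_{12}(s)$, and let $\iota$ be the local inverse of $s\mapsto-s+s^2$. For a unit vector $v$, write $[v]^\perp=I-vv^T$.

Apply Lemma 2 with $(\bar x_1,\bar x_2,\bar x_3)=(3,2,1)$, $\ell=p+m$, and

$$N_1(s)=s^{2m}I+[\Gamma(s)e_1]^\perp,\qquad N_2(s)=[\Gamma(\iota(s))e_2]^\perp,$$

$$N_3(s)=\begin{cases}[O_{23}(s)e_3]^\perp&\text{(Case I)},\\ \frac12s^2I+(1+s)[e_3]^\perp&\text{(Case II)}.\end{cases}$$

The kernel of $N_a(0)$ is spanned by $e_a$. By (9), the unique minimizer at $h=1$ is $\operatorname{diag}(3,2,1)$. All minimizers for $h$ near $1$ are close to it.

Use the coordinates $s_a=x_a-\bar x_a$ and

$$U=(u_1,u_2,u_3)=\exp(\varphi_{13}E_{13}+\varphi_{23}E_{23})\,O_{12}(\varphi_{12}).$$

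Put $\tau=(1-h)/\epsilon$, which to first order is a positive multiple of $\beta^*-\beta$. We must minimize

$$V-\tau(s_1+s_2+s_3),\qquad V=\sum_au_a^T\big[N_a(s_a)+\epsilon^{-1}s_a^{2\ell}R_a(s_a)\big]u_a .\tag{C1}$$

### 2. The Soft Mode

Write $s=s_1$, and let $y$ collect the other five coordinates. The quadratic part of $V$ is

$$\varphi_{12}^2+(\varphi_{12}+s_2)^2+2\varphi_{13}^2+\varphi_{23}^2+\begin{cases}(\varphi_{23}-s_3)^2&\text{(I)},\\ \varphi_{23}^2+\frac12s_3^2&\text{(II)}.\end{cases}$$

It is positive definite in $y$. So (C1) has an analytic partial minimizer $y(s,\tau)$.

Consider the curve $U=\Gamma(s)$, $s_2=-s+s^2$, with $s_3=s^{2p}$ in Case I and $s_3=0$ in Case II.

- In Case I, we have $V=s^{2m}+O(s^{2\ell})$ and $\nabla_yV=O(s^{2\ell-1})$ on this curve. So $y(s,0)$ is within $O(s^{2\ell-1})$ of it.
- In Case II, we have $V=s^{2m}+O(s^{2p})$ and $\nabla_yV=O(s^p)$. So $y(s,0)$ is within $O(s^p)$ of it.

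In both cases the partial minimum of (C1) is

$$s^{2m}(1+O(s))-\tau s^2(1+O(s))+O(\tau^2).$$

Put $\rho=|\tau|^{1/(2m-2)}$. Since $m\ge3$, we have $\tau^2=o(\rho^{2m})$. Comparison with $s=0$ shows that minimizers have $s=O(\rho)$. After substituting $s=\rho\zeta$ and dividing by $\rho^{2m}$, the function converges locally uniformly to $\zeta^{2m}-\operatorname{sgn}(\tau)\zeta^2$. Hence every minimizer satisfies

$$s^{2p}=(\tau/m)_+^\gamma+o(|\tau|^\gamma),\tag{C2}$$

and all its coordinates are $O(\rho)$.

### 3. The Third Order Parameter

**Case I:** Expanding $y(s,\tau)$ in $\tau$ gives $s_3=s^{2p}+\chi\tau+o(|\tau|^\gamma)$ for some constant $\chi$, because $\gamma\le1$.

**Case II:** Regard $b_1=s_1^p$ and $b_2=\iota(s_2)^p$ as separate parameters. Both equal $s^p+o(\rho^p)$. Conjugation by $\operatorname{diag}(1,1,-1)$ shows that $V$, without the $R_a$ terms, is even in $(b_1,b_2,\varphi_{13},\varphi_{23})$. When the remaining coordinates vanish, its quadratic part in these four variables is

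$$2\varphi_{13}^2+(\varphi_{23}-b_2)^2+\varphi_{23}^2 .$$

The $R_a$ terms change the gradient only by $O(\rho^{2\ell-1})=o(\rho^{2p})$. Stationarity in the two angles therefore gives $\varphi_{13}=o(\rho^p)$ and $\varphi_{23}=\frac12s^p+o(\rho^p)$. Stationarity in $s_3$ reads

$$s_3+1-(u_3\cdot e_3)^2=\tau+o(\rho^{2p}).$$

Thus $s_3=\tau-\frac14s^{2p}+o(|\tau|^\gamma)$.

In both cases, (C2) shows that $\sigma_3=\big(\beta^{1/\nu}(1+s_3)\big)^{1/2}$ has the form (2). ∎

## Appendix D: Worst-Case Critical Slowing Down

Put $T=k^2$ and $\Lambda=2^T$.

### 1. Repeated Squaring from Orthogonality

We build a squaring chain as in [6], but fit $k^2$ steps into $12k$ dimensions. Products share coordinates along the diagonals of a grid, an idea related to Strassen's degeneration of matrix multiplication [15].

**Sites and colors:** Number the sites $(i,l)$ of a $k\times k$ grid by $j=1,\dots,T$, column by column, running down odd columns and up even ones. Consecutive sites then share a row or a column. Let $\operatorname{pos}(i,l)$ be $i$ for odd $l$ and $k+1-i$ for even $l$. Give site $(i,l)$ the color $(l\bmod2,\ l-\operatorname{pos}(i,l))$. There are fewer than $4k$ colors, and they have the following property.

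> $(\ast)$ Let $j=(i,l)$. If $j'=(i,l')$ and $j''=(i',l)$ have the same color, then either $j'=j''=j$ or $\max(j',j'')>j$.

Indeed, equal colors imply $l'-l=\operatorname{pos}(i,l)-\operatorname{pos}(i',l)$. If $l'>l$, then $j'>j$. If $l'<l$, then $j''>j$. If $l'=l$, then $i'=i$.

**Vectors:** Introduce $4k$ labels in two classes: row labels $A_i,A_i'$ and column labels $B_l,B_l'$. Order each class arbitrarily. A label $p$ owns a variable $\xi_j^p$ for each site $j$ in its row or column. It also owns a variable $w_{pq}$ for each later label $q$ in its class. In $\mathbb R^{4k}\oplus\mathbb R^{4k}\oplus\mathbb R^{4k}\subseteq\mathbb R^r$, define

$$y_p=\Big(e_p+\sum_{q>p,\ \text{same class}}w_{pq}e_q\Big)\oplus\Big(e_p+\sum_{q\ \text{in other class}}\lambda_{pq}e_q\Big)\oplus\pi_p .$$

Here $\pi_p=\sum_j\xi_j^p\,e_{\text{color}(j)}$ for unprimed labels, and $\pi_p=0$ for primed ones. Each $\lambda_{pq}$ is a linear form in the variables $\xi^p$, chosen below.

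For labels in different classes, $y_p\cdot y_q=\lambda_{pq}+\lambda_{qp}+\pi_p\cdot\pi_q$. We can therefore choose the linear forms so that, at each site $j=(i,l)$,

$$\begin{aligned}
y_{A_i}\cdot y_{B_l'}&=\xi_j^{A_i}-\xi_j^{B_l'},& y_{A_i'}\cdot y_{B_l'}&=\xi_j^{A_i'}-\xi_j^{B_l'},\\
y_{A_i'}\cdot y_{B_l}&=\xi_j^{A_i'}-\xi_j^{B_l},& y_{A_i}\cdot y_{B_l}&=\pi_{A_i}\cdot\pi_{B_l}-\xi_{j+1}=:g_j .
\end{aligned}\tag{D1}$$

In the last expression, $\xi_{j+1}$ is the variable at site $j+1$ owned by $A_i$ or $B_l$, and $\xi_{T+1}=0$. For $p<q$ in the same class, $y_p\cdot y_q$ equals $w_{pq}$ plus quadratic terms.

Let $V_p$ be the linear span of all values of $y_p$. The variables owned by $p$ form an affine chart of the projective space $\mathbb P(V_p)$. Together, all variables form a chart of $\mathcal V=\prod_p\mathbb P(V_p)$. Its origin $u^*$ is a tuple of mutually orthogonal lines.

**Solving the equations:** Put $s=\xi_1^{A_1}$. From their linear parts, $s$ and all the inner products $y_p\cdot y_q$ ($p\ne q$) except $g_T$ form local coordinates on $\mathcal V$. Consider the curve on which all these coordinates except $s$ vanish. On it, the four variables at site $j$ have a common value $\xi_j$. By $(\ast)$,

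$$g_j=\xi_j^2-\xi_{j+1}+\big(\text{products }\xi_{j'}\xi_{j''}\text{ with }\max(j',j'')>j\big).$$

Substitute $\xi_j=s^{2^{j-1}}\zeta_j$ with $\zeta_1=1$, and divide $g_j$ by $s^{2^j}$. Every extra product retains a factor of $s$. So the equations for $j<T$ become $\zeta_{j+1}=\zeta_j^2+O(s)$.

The implicit function theorem gives a solution $\zeta_j=1+O(s)$, which by uniqueness describes the curve. Along it,

$$g_T=\xi_T^2=s^\Lambda(1+O(s)).\tag{D2}$$

Let $\mathcal O$ be the manifold of all tuples of $4k$ mutually orthogonal lines in $\mathbb R^r$. The pairwise inner products define $\mathcal O$ with independent differentials, so their size is comparable to the distance from $\mathcal O$. The coordinates above and (D2) therefore give three facts near $u^*$:

1. The tangent spaces of $\mathcal O$ and $\mathcal V$ at $u^*$ meet in a line.
2. Every $u\in\mathcal O$ satisfies $\operatorname{dist}(u,\mathcal V)\gtrsim\operatorname{dist}(u,u^*)^\Lambda$.
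3. Some curve $u(s)\in\mathcal O$ has $\operatorname{dist}(u(s),u^*)\asymp|s|$ and $\operatorname{dist}(u(s),\mathcal V)=O(|s|^\Lambda)$.

For fact 2, take the point $y\in\mathcal V$ nearest to $u$. Then $\operatorname{dist}(u,y)\ge\operatorname{dist}(y,\mathcal O)\gtrsim\operatorname{dist}(y,u^*)^\Lambda$, and the triangle inequality finishes the argument. For fact 3, project the curve in (D2) onto $\mathcal O$.

### 2. The Loss Near the Minimum

Apply Lemma 2 with $\ell=1$ and $4k+1$ points. For each label $p$, use a point $\bar x_p$ and let $N_p$ be the orthogonal projector onto $V_p^\perp$. At one further point $\bar x_0$, let $N_0=0$. This uses $8k+2\le r$ variances and at most $r^2$ inputs.

Let $X^*$ have eigenvalue $\bar x_p$ on the line $u_p^*$, and eigenvalue $\bar x_0$ on the orthogonal complement of these lines. The nonnegative sum in (9) vanishes at $X^*$, so $X^*$ is a global minimizer at $h=1$.

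A nearby $X$ is parametrized analytically by its simple eigenvalues $x_p$, their eigenlines $u\in\mathcal O$, and the restriction $Y$ of $X-\bar x_0I$ to their complement. Property 2 of Lemma 2 gives

$$F(X)-F(X^*)\asymp\sum_p(x_p-\bar x_p)^2+\|Y\|^2+\operatorname{dist}(u,\mathcal V)^2 .$$

By the three facts, the Hessian of $F$ has a one-dimensional kernel and $F(X)-F(X^*)\gtrsim\|X-X^*\|^{2\Lambda}$. This order is attained along a curve $X(s)$.

The same three statements hold for $\mathcal L$ at $W^*=\hat W(X^*)$. Since $W^*$ has full row rank, $\mathcal L(W)$ and $X(W)$ are analytic near it. The second inequality in (4) gives the lower bound and shows that the Hessian kernel has dimension at most one. The map $\hat W$ is an immersion at $X^*$, by property 3 of Lemma 2 and because $\psi_\kappa'>0$ on $(0,\infty)$. The first inequality in (4) then shows that the order $2\Lambda$ is attained along $\hat W(X(s))$.

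By the splitting lemma (the Morse lemma with a parameter), there are analytic coordinates $(s,y)$ around $W^*$ in which

$$\mathcal L-\mathcal L(W^*)=s^{2\Lambda}+\|y\|^2 .$$

### 3. Long-Term Dynamics

Gradient flow preserves $0$-balancedness. In this sector the macrostate obeys [1]

$$\dot W=-\sum_{i=0}^{n-1}(WW^T)^{i/n}\,\nabla\mathcal L(W)\,(W^TW)^{(n-1-i)/n}.$$

Near $W^*$, the operator acting on $\nabla\mathcal L$ is analytic and positive definite. In the coordinates $(s,y)$, the flow therefore has the form

$$G(s,y)\begin{pmatrix}\dot s\\\dot y\end{pmatrix}=-\begin{pmatrix}2\Lambda s^{2\Lambda-1}\\2y\end{pmatrix},\qquad G\succ0 .\tag{D3}$$

Its linearization has a simple zero eigenvalue along the $s$ axis, and all other eigenvalues are negative. There is thus an invariant center curve tangent to that axis. On it $\dot y=o(\dot s)$, and the first row of (D3) gives

$$\dot s=-(c+o(1))\,s^{2\Lambda-1},\qquad c>0.$$

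Every nonzero solution on this curve satisfies $|s|\asymp t^{-1/(2\Lambda-2)}$.

When the equilibrium is stable on the center curve, the center manifold theorem [16] says that every nearby trajectory approaches a solution on that curve exponentially fast. The trajectories approaching the zero solution form the stable manifold, which has codimension one. All others decay with exponent $1/(2\Lambda-2)$. This proves Theorem 3(a). ∎

### 4. The Matching Bound

We use the effective Łojasiewicz inequality [17]: a real polynomial $f$ of degree at most $D\ge2$ in $N$ variables, with nonempty zero set $Z$, satisfies on every compact set

$$|f|\gtrsim\operatorname{dist}(\cdot,Z)^\alpha,\qquad\alpha=D(3D-3)^{N-1}.$$

Let $\kappa_1,\dots,\kappa_J$ be the distinct variances, and let $A_j$ be the sum of $c_ac_a^T$ over the inputs with variance $\kappa_j$. Introduce variables $U=(u_1,\dots,u_r)$, $v_i$ and $y_{ji}$, where $v_i^2$ stands for $x_i$ and $y_{ji}$ for $\psi_{\kappa_j}(x_i)$. Define

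$$f=\Big(h\sum_iv_i^2-\sum_{i,j}y_{ji}\,u_i^TA_ju_i-\min F\Big)^2+\|U^TU-I\|^2+\sum_{i,j}\big(y_{ji}(1+\kappa_jv_i^{2\nu})-v_i^{2\nu}\big)^2 .$$

Here $N=r(r+J+1)$ and $D=4n-2$, so $\alpha\le(12n)^N=1/z_0$. The zeros of $f$ represent exactly the minimizers of $F$, and $\hat W$ is a polynomial in these variables.

Let $\Delta=\mathcal L(\theta)-\min\mathcal L$. At a point representing $X(W)$, the second inequality in (4) gives $f\le\Delta^2$ and $\|W-\hat W(X(W))\|\lesssim\Delta^{1/2}$. For bounded $W$ and $\Delta\le1$, it follows that

$$\operatorname{dist}(W,\mathcal M(\beta))\lesssim\Delta^{1/2}+\Delta^{2/\alpha}\lesssim\Delta^{z_0}.$$

Finally, the Łojasiewicz gradient inequality for analytic functions gives $\|\nabla\mathcal L\|\gtrsim\Delta^\vartheta\ge\Delta$ near the limit of the trajectory, for some $\vartheta<1$. Hence $-\dot\Delta\gtrsim\Delta^2$ and $\Delta=O(1/t)$. This proves Theorem 3(b). ∎
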